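\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bf Control of the age structure of a mosquito population by an age-blind insecticide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether an insecticide that acts equally on all ages can change the age structure in the mosquito model of Li, Ferreira and Ainseba. We assume that reproduction starts at an age $a_1>0$, that all ages are initially present, and that the birth kernel has range $\eta\le12$ hours. First, we show that moving one strongly treated window of biting times steers the population approximately to any nonnegative profile, up to a scalar factor, within one lifespan. This fails if births are local or if there is no diffusion. Next, let $a_1+a_*$ be less than the lifespan. For killing rates at most $M$, the least proportion of mosquitoes older than $a_*$ at a time $T>a_*$ is $\exp\{-(\lceil a_*/a_1\rceil\Gamma(\eta)+o(1))\sqrt{M/\delta}\}$ as $M\to\infty$, where $\delta$ is the diffusion coefficient and $\Gamma(\eta)$ is the value of a max--min problem. Last, we compute $\Gamma(\eta)$ for infinitely many $\eta$ and find its asymptotics as $\eta\to0$.
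\end{abstract}

\section{Introduction}
\noindent
A mosquito transmits malaria only if it outlives the incubation of the parasite. The age composition of a vector population therefore matters as well as its size, and insecticides that act late in life have been proposed for this reason \cite{RLT}. A treated net, however, does not select its victims by age. It selects them by the hour at which they bite.

Li, Ferreira and Ainseba \cite{LFA,LFA2} introduced a model in which this hour changes in two ways: it diffuses during life, and it jumps at birth. Let $\T=\mathbb R/24\mathbb Z$, identified with $[0,24)$, and let $|x|_\T$ be the distance from $x$ to $0$. The density $p(a,t,x)$ of mosquitoes of age $a\in(0,a_\dagger)$ with biting time $x\in\T$ at time $t\in(0,T)$ solves
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\partial_tp+\partial_ap-\delta\partial_x^2p+\mu(a)p=up,\\[2pt]
p(0,t,\cdot)=\K\displaystyle\int_0^{a_\dagger}\beta(a)p(a,t,\cdot)\,da,\\[6pt]
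p(a,0,x)=p_0(a,x),
\end{array}\right.
\end{equation}
where $\delta>0$ and
\[
\K f(x)=\int_0^{24}K(x,y)f(y)\,dy,\qquad K(x,y)=(x-y)^2e^{-(x-y)^2}\one_{|x-y|<\eta}.
\]
In \cite{LFA} the insecticidal effort $u\le0$ is a function of $(a,t,x)$. Existence and uniqueness of the solution $p^u$ are proved there, together with existence and necessary conditions for a control that maximizes the number killed.

Here the control is \emph{age-blind}: $u=u(t,x)$. We ask which age structures it can produce, and how far it can reduce the proportion of old mosquitoes when its strength is limited. The second question is the problem
\[
(OA)\qquad \Phi_M=\inf_{-M\le u(t,x)\le0}\
\frac{\int_{a_*}^{a_\dagger}\int_\T p^u(a,T,x)\,dx\,da}{\int_0^{a_\dagger}\int_\T p^u(a,T,x)\,dx\,da}.
\]
Both questions concern the composition of the population, not its size. The full effort $u\equiv-M$ minimizes the size and has no effect on the composition.

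We recall the closest earlier work. Optimal harvesting of age-structured populations is treated in \cite{An}, and bilinear controls for age--space models are studied in \cite{YWL}. The controllability theorems of \cite{AA,HMT,MTZ} use additive controls that depend on age. In the age-structured chemostat the control is age-blind, and it leaves the normalized age profile untouched \cite{KK}. For a scalar parabolic equation, approximate controllability between nonnegative states by multiplicative controls is known; see Khapalov \cite{Kh} and, for small times and finitely many inputs, Duca, Pozzoli and Urbani \cite{DPU}. In \eqref{sys}, by contrast, a continuum of cohorts obey the same equation with the same control, and each has its own target. We know of no earlier result on either question for such a system.

We assume throughout that $0<\eta\le12$ and that the following hold.
\begin{description}
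\item[(H1)] $\mu\in L^\infty_{loc}([0,a_\dagger))$, $\mu\ge0$ and $\int_0^{a_\dagger}\mu=\infty$.
\item[(H2)] $\beta$ is bounded, vanishes outside $(a_1,a_2)$, where $0<a_1<a_2\le a_\dagger$, and has a positive lower bound on each compact subset of $(a_1,a_2)$.
\item[(H3)] $0\le p_0\in X:=L^2((0,a_\dagger)\times\T)$ and $p_0(a,\cdot)\ne0$ for a.e.\ $a$.
\end{description}

Fix $\ell\in(0,24)$. A \emph{window control of strength $M$} is a function $u(t,x)=-M\one_{[0,\ell]}(x-\omega(t))$ with $\omega:(0,T)\to\T$ piecewise constant. Its only free input is the position $\omega$ of the window, which may switch arbitrarily often. Our main results are the following.

\begin{theorem}\label{t1}
Let $T\ge a_\dagger$, $0\le q\in X$ and $\eps>0$. For every sufficiently large $M$ there are a window control $u$ of strength $M$ and a number $c>0$ such that $\|cp^u(\cdot,T,\cdot)-q\|_X<\eps$.
\end{theorem}

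The time $a_\dagger$ cannot be reduced in general, and both forms of plasticity are needed.

\begin{theorem}\label{t2}
The set $\{cp^u(\cdot,T,\cdot):c>0,\ u\in L^\infty((0,T)\times\T)\}$ is not dense in the nonnegative cone of $X$ in each of these cases:
\begin{enumerate}
\item[(i)] $T<a_\dagger$ and $p_0$ is the product of a function of $a$ and a function of $x$;
\item[(ii)] $T\ge a_\dagger$ and $\K$ is replaced by the identity;
\item[(iii)] $T\ge a_\dagger$ and $\delta$ is replaced by $0$.
\end{enumerate}
\end{theorem}

For $0<|\zeta|\le12$, let $Z_\zeta$ be the set of paths $z:\mathbb R\to\T$ that are $H^1$ on each side of $0$, vanish outside a bounded set, and satisfy $z(0-)-z(0+)=\zeta$. Define
\begin{equation}\label{Gamma}
J_V(z)=\int_{\mathbb R}\Big(\frac{\dot z^2}4+V\dot z+\one_{z\ne0}\Big)dt,\qquad
\Gamma(\eta)=\sup_{\substack{V\in L^2_{loc}(\mathbb R)\\0<|\zeta|\le\eta}}\ \inf_{z\in Z_\zeta}J_V(z).
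\end{equation}
This describes a narrow untreated refuge that moves with velocity $2V$ and jumps once by $\zeta$. A daughter born at the right moment makes the jump for free. An adult has to leave the refuge and catch it again. Her position relative to the refuge is $z$, and $J_V(z)$ is her extra cost.

\begin{theorem}\label{t3}
Let $a_*>0$, $a_1+a_*<a_\dagger$ and $T>a_*$. Then
\[
\lim_{M\to\infty}\frac{\log\Phi_M}{\sqrt{M/\delta}}=-\Big\lceil\frac{a_*}{a_1}\Big\rceil\,\Gamma(\eta).
\]
\end{theorem}

\begin{theorem}\label{t4}
One has
\begin{equation}\label{bounds}
\frac{\eta(24-\eta)}{12}\le\Gamma(\eta)\le\eta\Big(1+\log\frac{12}\eta\Big).
\end{equation}
The first inequality is an equality for $\eta=12$ and for $\eta=24j/(2j+1)$, $j=1,2,\dots$. Moreover,
\[
\Gamma(\eta)\sim\varkappa^{-1}\eta\log(1/\eta)\quad\text{as }\eta\to0,
\]
where $\varkappa=1.1996\ldots$ is the positive root of $\varkappa\tanh\varkappa=1$.
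\end{theorem}

A refuge that stands still before and after its jump gives only the constant $\eta$. Thus for $\eta<12$ it pays to move the refuge around the clock. Uniform motion is optimal in \eqref{Gamma} at $\eta=8,\ 9.6,\dots$, while for small $\eta$ the refuge should accelerate logarithmically towards the jump. We have no closed formula for $\Gamma$ at the remaining values of $\eta$.

Logarithmic acceleration of Lagrangian minimizers by a bounded moving potential goes back to Khanin, Khmelev and Sobolevskii \cite{KKS}. The truncated logarithm that we use is the familiar extremal for the John--Nirenberg inequality \cite{SV}.

Section 2 collects the basic properties of \eqref{sys}. Theorems \ref{t1} and \ref{t2} are proved in Section 3, Theorem \ref{t3} in Section 4 and Theorem \ref{t4} in Section 5. The Appendix states the large deviation estimates that we need.

\section{Preliminaries}
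\noindent
This section rewrites \eqref{sys} as a renewal equation and \eqref{Gamma} as a problem about intervals.

Let $G_t$ be the kernel of $e^{t\delta\partial_x^2}$ on $\T$. It is strictly positive, and
\begin{equation}\label{heat}
C^{-1}\le(\delta t)^{1/2}e^{|x|_\T^2/(4\delta t)}G_t(x)\le C\qquad(0<\delta t\le1).
\end{equation}
For a bounded age-blind $u$, let $U(t,s)$ be the evolution operator of $\partial_t=\delta\partial_x^2+u$ on $L^2(\T)$. If $-M\le u\le0$, the Feynman--Kac formula shows that it has a kernel with
\begin{equation}\label{FK}
e^{-M(t-s)}G_{t-s}(x-y)\le U(t,s)(x,y)\le G_{t-s}(x-y).
\end{equation}
Put $\Pi(a)=\exp(-\int_0^a\mu)$ and $m=\beta\Pi$, extended by zero. Integration along characteristics gives
\begin{equation}\label{char}
p(a,t)=\begin{cases}\Pi(a)U(t,t-a)b(t-a),&a<t,\\[2pt]
\frac{\Pi(a)}{\Pi(a-t)}U(t,0)p_0(a-t),&a>t,\end{cases}
\end{equation}
where, with $g(t)=\int_0^{a_\dagger}m(a+t)\Pi(a)^{-1}p_0(a)\,da$,
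\begin{equation}\label{ren}
b(t)=\K\Big[U(t,0)g(t)+\int_0^tm(t-s)U(t,s)b(s)\,ds\Big].
\end{equation}
The operator $\K$ maps $L^2(\T)$ boundedly into the bounded continuous functions on $(0,24)$.

Since $m=0$ on $(0,a_1)$, equation \eqref{ren} is solved in finitely many steps of length $a_1$. Hence \eqref{char} and \eqref{ren} define $b$ and $p(\cdot,T)$ for any uniformly bounded, strongly measurable family of positive operators $U(t,s)$ on $L^2(\T)$. For such families we disregard finitely many exceptional values of $s$ and $t$ in $(0,T)$.

\begin{lemma}\label{pos}
Let $R\subset(0,24)$ be an open set that meets $(x-\eta,x+\eta)$ for every $x\in(0,24)$. Suppose that, for $t<T'$, one has $U(t,0)f>0$ on $R$ whenever $0\le f\ne0$, and $U(t,s)f>0$ on $R$ whenever $f>0$. Then $b(t,x)>0$ for $0<t<T'$ and $0<x<24$.
\end{lemma}
\begin{proof}
It suffices that the bracket in \eqref{ren} be positive on $R$. For $t<a_2$ this holds because $g(t)\ne0$, by (H2) and (H3). If the claim holds on $(0,t_0)$ with $t_0\ge a_2$, the integral term extends it to $t<t_0+a_1$.
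\end{proof}

\begin{lemma}\label{stab}
Let $U_n$ be uniformly bounded families with $U_n(t,s)\to U(t,s)$ strongly. Then $b_n(t)\to b(t)$ uniformly in $x$ and boundedly in $t$, and $p_n(\cdot,T)\to p(\cdot,T)$ in $X$. The hypothesis holds when the controls satisfy $u_n\to u$ weakly-$*$ in $L^\infty$.
\end{lemma}
\begin{proof}
The first assertion follows by dominated convergence at each step of length $a_1$. For the second, fix $f\in L^2$. The functions $U_n(\cdot,s)f-G_{\cdot-s}*f$ are bounded in $H^1(s,T;L^2)\cap L^2(s,T;H^2)$, hence precompact in $C([s,T];L^2)$. We can therefore pass to the limit in Duhamel's formula, and uniqueness identifies the limit.
\end{proof}

We turn to $\Gamma=\Gamma(\eta)$ and write $\Gamma_\zeta(V)=\inf_{Z_\zeta}J_V$. For a compact interval $I$ of positive length, let $V_I$ and $\Var_IV$ be the mean and variance of $V$ on $I$. For $\sigma\in\mathbb R$ put
\begin{equation}\label{cost}
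\begin{aligned}
c_V(I,\sigma)&=|I|+\frac{(\sigma+2\int_IV)^2}{4|I|}-\int_IV^2\\
&=|I|(1-\Var_IV)+\sigma V_I+\frac{\sigma^2}{4|I|}.
\end{aligned}
\end{equation}
A \emph{$\zeta$-detour} is a finite family of intervals $I_0,\dots,I_r$ with disjoint interiors and $0\in I_0$, together with numbers $\sigma_0\in\zeta+24\mathbb Z$ and $\sigma_1,\dots,\sigma_r\in24\mathbb Z$. Its cost is $\sum_jc_V(I_j,\sigma_j)$.

\begin{lemma}\label{det}
$\Gamma_\zeta(V)$ is the infimum of the costs of all $\zeta$-detours. Moreover, for every $\eps>0$ there is $n\in\mathbb N$ with the following property. For all $V\in L^2(-n,n)$ and $0<|\zeta|\le\eta$, some $\zeta$-detour with endpoints in $D_n=2^{-n}\mathbb Z\cap[-n,n]$ has cost at most $\Gamma+\eps$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $c_V(I,\sigma)$ is the minimum of $\int_I(\dot z^2/4+V\dot z+1)$ subject to $\int_I\dot z=\sigma$. Given a detour, take these minimizers, insert the jump in $I_0$, and put $z=0$ elsewhere. This gives $z\in Z_\zeta$ with $J_V(z)$ at most the cost. Conversely, $J_V(z)$ is an absolutely convergent sum over the excursions of $z$ from $0$, one of which contains the jump. Each term is at least the corresponding $c_V$. Taking finite partial sums proves the first assertion.

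Choosing the best $\sigma\in\zeta+24\mathbb Z$ for a single interval $I\ni0$ gives
\begin{equation}\label{energy}
\Gamma_\zeta(V)\le\min_\sigma c_V(I,\sigma)\le|I|+\frac{36}{|I|}-\int_IV^2.
\end{equation}
Since also $\Gamma_\eta(0)=\eta$, we have $\eta\le\Gamma\le12$.

Suppose that the second assertion fails for every $n$, with data $V_n,\zeta_n$. The second inequality in \eqref{energy}, for $I=[-j,j]$, bounds $V_n$ in $L^2_{loc}$. Along a subsequence, $V_n\rightharpoonup V$ and $\zeta_n\to\zeta$. The cost \eqref{cost} is upper semicontinuous under this convergence. So for $V$ every $\zeta$-detour with dyadic endpoints costs at least $\Gamma+\eps$, and by continuity in the endpoints so does every $\zeta$-detour. If $\zeta=0$, this contradicts $c_V(I,0)\le|I|$. If $\zeta\ne0$, it contradicts the definition of $\Gamma$.
\end{proof}

Note that $\Gamma_{-\zeta}(-V)=\Gamma_\zeta(V)$, so we may take $\zeta>0$ in \eqref{Gamma}.

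\section{Approximate controllability}
\noindent
We now prove Theorems \ref{t1} and \ref{t2}. The construction keeps a breeding stock in a reservoir and collects some of its offspring in narrow traps. Varying the growth rate in a trap over time gives each cohort in it a prescribed weight. Near the end we remove the reservoir and let the traps spread.

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\mathcal R$ be the set of $q\in X$ for which the conclusion holds for every $\eps$. It is a closed cone. Adding a function of $t$ alone to $u$ multiplies $p^u(\cdot,T)$ by a positive constant.

\emph{Step 1: averaging.} Let $\phi(t,x)$ be smooth and $M>24\|\partial_x\phi\|_\infty$. Then $\nu_t=1/24-\partial_x\phi(t,\cdot)/M$ is a probability density on $\T$, and
\[
-M\int_\T\one_{[0,\ell]}(x-\omega)\nu_t(\omega)\,d\omega=-\frac{M\ell}{24}+\phi(t,x)-\phi(t,x-\ell).
\]
The left side is a weak-$*$ limit of window controls of strength $M$: on each short time interval, let $\omega$ visit the points of a fine grid for durations proportional to $\nu_t$. By Lemma \ref{stab}, the control $\phi(t,x)-\phi(t,x-\ell)$ has its final state in $\mathcal R$. The same lemma extends this to all $\phi\in L^\infty$.

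\emph{Step 2: absorbing walls.} Let $0<\tau<T/2$ and $T'=T-\tau$. Let $\Omega$ be a finite union of open arcs with disjoint closures such that $\Omega\cap(\Omega+\ell)=\emptyset$, and let $v(t,x)$ be bounded. Take $\phi=(\lambda+v)\one_\Omega$ for $t\in(\tau,T')$ and $\phi=0$ otherwise, and subtract $\lambda\one_{(\tau,T')}(t)$ from the resulting control. For large $\lambda$ and $t\in(\tau,T')$, the new control equals $v$ on $\Omega$ and is at most $-\lambda$ elsewhere.

Let $\lambda\to\infty$. By the Feynman--Kac formula, the evolution on $(\tau,T')$ converges strongly and boundedly to the Dirichlet evolution in $\Omega$ with potential $v$, extended by zero. So the final state of this limit family lies in $\mathcal R$. We may also empty chosen components of $\Omega$ at time $\tau$ or $T'$. To do so, subtract $\lambda$ from $v$ on these components during an adjacent time interval of length $\lambda^{-1/2}$, and apply Lemma \ref{stab} again.

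\emph{Step 3: reservoir and traps.} By density, we may assume that $q(a,x)=\Pi(a)f(T-a,x)$, where $f\ge0$ is continuous with compact support in $(T-a_\dagger,T)\times\T$. Take $\tau<a_1$ so small that this support lies in $(\tau,T')\times\T$. Choose distinct points $x_1,\dots,x_n\in(0,24)$, no two differing by $\ell$ modulo $24$, such that
\begin{equation}\label{riem}
\Big|\frac{24}n\sum_jf(s,x_j)G_\tau(x-x_j)-(G_\tau*f(s))(x)\Big|\le\tau\quad\text{for all }s,x.
\end{equation}
Choose $R$ as in Lemma \ref{pos}, as a union of short arcs around finitely many generic points. We can do this so that Step 2 applies to $\Omega=R\cup\bigcup_jA_j$, with $A_j=(x_j,x_j+w)$, for all small $w$.

Let $\psi_j\in C^1[\tau,T']$ be positive with $\psi_j(T')=1$, and set
\[
v=0\ \text{ on }R,\qquad v=\frac{\delta\pi^2}{w^2}-\frac{\psi_j'(t)}{\psi_j(t)}\ \text{ on }A_j.
\]
Empty the traps $A_j$ at time $\tau$ and the reservoir $R$ at time $T'$. Denote the resulting objects by $U^w,b^w,p^w$. By Step 2, $w^{-1}p^w(\cdot,T)\in\mathcal R$.

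On $A_j$, for $\tau<s<t<T'$, we have $U^w(t,s)=\psi_j(s)\psi_j(t)^{-1}S_w(t-s)$. Here $S_w(t)$ is a contraction of $L^2(A_j)$. It differs by $e^{-3\delta\pi^2t/w^2}$ in norm from the orthogonal projection onto $\sin(\pi(x-x_j)/w)$. Thus $U^w$ is bounded uniformly in $w$, and as $w\to0$ it converges strongly to the family without traps. By Lemma \ref{stab}, $b^w(s)\to b^0(s)$ uniformly in $x$ and boundedly in $s$. The limit $b^0$ does not depend on the $\psi_j$. By Lemma \ref{pos}, it is positive for $s<T'$.

Everyone born before time $\tau$ has been removed just after time $T'$. For $s\in(\tau,T')$, the function $w^{-1}U^w(T'+,s)b^w(s)$ is supported in the traps. Its integral over $A_j$ is bounded uniformly in $s$ and $w$, by the Cauchy--Schwarz inequality, and tends to
\[
h_j(s):=8\pi^{-2}\psi_j(s)b^0(s,x_j).
\]
Put $h_j=0$ outside $(\tau,T')$. Then
\begin{equation}\label{limit}
w^{-1}p^w(a,T,x)\to\Pi(a)\sum_jh_j(T-a)G_\tau(x-x_j)\quad\text{in }L^2((\tau,a_\dagger)\times\T).
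\end{equation}
Since $b^0(\cdot,x_j)$ is positive and bounded, we can choose $\psi_j$ so that $h_j$ is arbitrarily close to $\frac{24}nf(\cdot,x_j)$ in $L^2(\tau,T')$.

For such a choice and small $w$, the total mass of $w^{-1}p^w(\cdot,T'+)$ is at most $24T\|f\|_\infty+1$. Since $\tau<a_1$, all later births come from this population. Hence $w^{-1}p^w(a,T,x)\le C$ for $a<\tau$, with $C$ independent of $\tau$. Combining this with \eqref{riem} and \eqref{limit}, we get
\[
\operatorname{dist}(q,\mathcal R)\le C\big(\sqrt\tau+\|G_\tau*f-f\|_\infty\big).
\]
Letting $\tau\to0$ gives $q\in\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
In case (i), by \eqref{char}, the restriction of $p^u(\cdot,T)$ to $a>T$ is a fixed function of $a$ times a function of $x$. Such functions form a proper closed subspace, which cannot contain the nonnegative cone.

In the other cases, fix $a_3\in(a_1,a_\dagger)$ and put, for $a<a_3$,
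\[
f(a)=\frac{p^u(a,T)}{\Pi(a)},\qquad F(a)=\int_a^{a_3}m(a'-a)f(a')\,da'.
\]
Let $s=T-a$ and $P=\int\beta(a')p^u(a',s)\,da'$. By \eqref{char},
\[
f(a)=U(T,s)\K P,\qquad F(a)\le U(T,s)P.
\]
In case (ii) this gives $f\ge F$. In case (iii), $U(T,s)$ is multiplication by a function $\psi>0$, so
\[
f(a,x)\ge\int K(x,y)\frac{\psi(x)}{\psi(y)}F(a,y)\,dy.
\]
We integrate in $x$ and symmetrize in $x$ and $y$. The arithmetic--geometric mean inequality yields
\[
\int f(a,x)\,dx\ge\iint K(x,y)\sqrt{F(a,x)F(a,y)}\,dx\,dy.
\]
This inequality and $f\ge F$ are both preserved, for a.e.\ $a<a_3$, under positive scalar multiples and limits in $X$. The target $q=\one_{a>a_1}$ violates both, since it has $f(a)=0$ and $F(a)>0$ for small $a$.
\end{proof}

\section{The least proportion of old mosquitoes}
\noindent
This section contains the proof of Theorem \ref{t3}. We extend controls by zero outside $(0,T)$ and write
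\[
k=\sqrt{M/\delta},\qquad\theta=(\delta M)^{-1/2},\qquad N=\lceil a_*/a_1\rceil,\qquad t_*=T-a_*.
\]
When time is measured in units of $\theta$, the diffusion coefficient is $1/k$ and the largest killing rate is $k$. The constants $c,C>0$ do not depend on $M$ or $u$.

The first lemma bounds the effect of one birth, uniformly over all controls.

\begin{lemma}\label{jump}
Let $\eps,h>0$. For large $M$, all $-M\le u\le0$, and all $r\le s-h$ and $t\ge s+h$, one has the kernel inequalities
\[
e^{-\eps k}U(t,r)\le U(t,s)\K U(s,r)\le e^{(\Gamma+\eps)k}U(t,r).
\]
\end{lemma}
\begin{proof}
If $|x-y|\le1/M$, then $G_{1/M}(y-\cdot)\ge cG_{1/M}(x-\cdot)$ by \eqref{heat}. Also $\int_{|x-y|\le1/M}K(x,y)\,dy\ge cM^{-3}$. By \eqref{FK}, it follows that $\K U(s,s-1/M)\ge cM^{-3}U(s,s-1/M)$. This proves the first inequality.

For the second, take $n$ from Lemma \ref{det} with $\eps/2$. Since $n\theta<h$ for large $M$, it suffices to treat $r=s-n\theta$ and $t=s+n\theta$. Cut $[r,t]$ at the times $s+\theta D_n$. The kernel of $U(t,s)\K U(s,r)$ is an integral over the positions at the interior grid times, with two positions $x_{0-},x_{0+}$ at time $s$. The integrand is $K(x_{0+},x_{0-})$ times one kernel of $U$ for each cell of the grid.

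Fix positions at which the integrand is nonzero. Then $\zeta=x_{0+}-x_{0-}$ satisfies $0<|\zeta|\le\eta$. Let $V$ be constant on each cell of $D_n$, with $2\int_{\rm cell}V$ equal to a shortest real lift of the displacement across that cell. Take a $\zeta$-detour on $D_n$ of cost at most $\Gamma+\eps/2$, and assign the factor $K$ and the jump to $I_0$.

By \eqref{heat} and \eqref{FK}, the product of the factors belonging to $I_j$ is at most $k^C\exp(-k\int_{I_j}V^2)$. The positions at the two ends of $I_j$ differ by $\sigma_j+2\int_{I_j}V$ modulo $24$. So the single kernel of $U$ across $s+\theta I_j$, evaluated at these positions, is at least
\[
c\exp\Big(-k|I_j|-k\frac{(\sigma_j+2\int_{I_j}V)^2}{4|I_j|}\Big).
\]
The product is therefore at most $k^Ce^{kc_V(I_j,\sigma_j)}$ times this single kernel. Making the replacement for every $j$, we bound the integrand by $k^Ce^{(\Gamma+\eps/2)k}$ times a modified integrand in which $K$ no longer appears.

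The form of the modified integrand depends only on the family $(I_j)$, and the number of families depends only on $n$. We bound it by the sum over all families and integrate. By the Chapman--Kolmogorov identity, each term integrates to the kernel of $U(t,r)$ times a bounded power of $24$, which comes from the unused positions. Polynomial factors are absorbed in $e^{\eps k/2}$.
\end{proof}

The second lemma provides a nearly optimal refuge that lasts for a finite time.

\begin{lemma}\label{path}
Let $0<\eps<\Gamma$. There are $\Lambda_-<0<\Lambda_+$, $w>0$, $\zeta\in(0,\eta]$ and a path $\gamma:[\Lambda_-,\Lambda_+]\to\T$ with the following properties. It is $H^1$ on each side of $0$, with $\gamma(0-)=6$ and $\gamma(0+)=6+\zeta$. With $E=\frac14\int\dot\gamma^2$, every $\xi\in H^1([\Lambda_-,\Lambda_+];\T)$ satisfies
\[
\mathcal A_w(\xi):=\int_{\Lambda_-}^{\Lambda_+}\Big(\frac{\dot\xi^2}4+\one_{|\xi-\gamma|_\T>w}\Big)dt\ge E+\Gamma-\eps.
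\]
\end{lemma}
\begin{proof}
Choose $V_0$, $\zeta\in(0,\eta]$ and $\lambda\in(0,1)$ with $\Gamma':=\lambda\Gamma_\zeta(V_0)>\Gamma-\eps$, and put $V=\lambda V_0$. Then $J_V=\lambda J_{V_0}+(1-\lambda)J_0\ge\Gamma'$ on $Z_\zeta$. By \eqref{energy} for $V_0$, the function $H(t)=\int_0^t(1-V^2)$ tends to $\pm\infty$ as $t\to\pm\infty$.

Fix $z_+,z_-\in Z_\zeta$ supported in $[0,1]$ and $[-1,0]$ respectively, and let $L=\max_\pm J_V(z_\pm)\ge\Gamma'$. Let $\Lambda_+$ be the first positive time at which $H=L+\sup_{t\le0}H(t)$. Let $\Lambda_-$ be the last negative time at which $H=\inf_{t\ge0}H(t)-L$. Then $H(\Lambda_-)\le H\le H(\Lambda_+)$ between these times. Define $\gamma$ by $\dot\gamma=2V$ and the prescribed values at $0\pm$.

For $z=\xi-\gamma$, the difference $\mathcal A_0(\xi)-E$ is the integral of $\dot z^2/4+V\dot z+\one_{z\ne0}$ over $[\Lambda_-,\Lambda_+]$. Where $z\neq0$, this integrand is at least $H'$. So the integral is at least $L$ if $z$ has no zero. Otherwise, cut $z$ at its first and last zeros, counting $0-$ and $0+$ as different times. The two outer pieces contribute nonnegative amounts.
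\begin{itemize}
\item If the middle piece contains the jump, its extension by zero lies in $Z_\zeta$.
\item If it precedes the jump, the last piece contributes at least $L\ge J_V(z_+)$, and the middle piece followed by $z_+$ lies in $Z_\zeta$.
\item If it follows the jump, the same argument applies with $z_-$.
\end{itemize}
In every case $\mathcal A_0(\xi)\ge E+\Gamma'$.

The functionals $\mathcal A_w$ are lower semicontinuous and have compact sublevel sets in the uniform topology. They increase to $\mathcal A_0$ as $w\downarrow0$. Hence $\min\mathcal A_w\to\min\mathcal A_0$, and a small $w$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Lower bound.} Let $-M\le u\le0$. Define
\[
B(s)=\int_\T U(T,s)b(s)\,dx\quad(s>0),\qquad
B(-a)=\frac1{\Pi(a)}\int_\T U(T,0)p_0(a)\,dx.
\]
By \eqref{char}, $\int_\T U(T,s)p(a,s)\,dx=\Pi(a)B(s-a)$. In particular, the number of old mosquitoes at time $T$ is
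\[
Q=\int_{a_*}^{a_\dagger}\Pi(a)B(T-a)\,da,
\]
and the number of the others is at most $\int_{t_*}^TB$.

In these integrals over $\T$ we may replace $U(T,s)$ by $U(T+1,s)$, because free diffusion conserves mass. If $a>a_1$ and $s\ge t_*/2$, then $p(a,s)=U(s,r)f$ for some $f\ge0$, with $s-r\ge\min(a_1,t_*/2)$. We apply Lemma \ref{jump} to $b(s)=\int\beta(a)\K p(a,s)\,da$ and obtain, for large $M$,
\begin{equation}\label{scalar}
e^{-\eps k}(m*B)(s)\le B(s)\le e^{(\Gamma+\eps)k}(m*B)(s),\qquad t_*/2\le s\le T.
\end{equation}

We first compare $P=\int_0^{a_2}\Pi(a)B(t_*-a)\,da$ with $Q$. Fix $0<h<t_*/2$ with $a_1+2h<\min(a_2,a_\dagger-a_*)$. Then
\[
\int_0^{a_1+2h}B(t_*-a)\,da\le CQ.
\]
For $a_1+2h\le a<a_2$, hypothesis (H2) gives $\int_{a-h}^am\ge c\Pi(a)$. By the first inequality in \eqref{scalar},
\[
c\int_{a_1+2h}^{a_2}\Pi(a)B(t_*-a)\,da\le\int_{t_*-h}^{t_*}m*B\le e^{\eps k}\int_{t_*-h}^{t_*}B\le Ce^{\eps k}Q.
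\]
Thus $P\le Ce^{\eps k}Q$.

For $s>t_*$ we have $(m*B)(s)\le\|\beta\|_\infty P+\int_{t_*}^sm(s-r)B(r)\,dr$. Since $m=0$ on $(0,a_1)$, the second inequality in \eqref{scalar} gives, by induction on $j$,
\[
B(s)\le Ce^{j(\Gamma+\eps)k}P\quad\text{for }t_*<s<\min(t_*+ja_1,T).
\]
As $Na_1\ge a_*$, we conclude that $\Phi_M\ge c\exp\{-(N(\Gamma+\eps)+\eps)k\}$.

\emph{Upper bound.} Take the objects of Lemma \ref{path}. Since $(N-1)a_1<a_*$, we can fix times $t_*<s_1<\dots<s_N<T$ with consecutive differences in $(a_1,a_2)$. Put $s_i^\pm=s_i+\theta\Lambda_\pm$. We use $N$ short bursts of insecticide,
\[
u(s_i+\theta t,x)=-M\one_{|x-\gamma(t)|_\T>w},\qquad\Lambda_-<t<\Lambda_+,
\]
and set $u=0$ at all other times. By the Feynman--Kac formula, part (b) of the lemma in the Appendix and Lemma \ref{path},
\[
\|U(s_i^+,s_i^-)\|_{L^1\to L^1}\le e^{-(E+\Gamma-2\eps)k}
\]
for large $M$. Every old mosquito lives through all the bursts, so
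\begin{equation}\label{old}
Q\le Ce^{-N(E+\Gamma-2\eps)k}.
\end{equation}

We claim that, for large $M$ and $s_i<s<s_i+1/M$,
\begin{equation}\label{relay}
\int_\T U(s_i^+,s)\K U(s,s_i^-)1\,dx\ge e^{-(E+\eps)k}.
\end{equation}
Fix $0<\rho<\min(w,\zeta)/8$. Then $K(x,y)\ge c$ for $|y-6|<\rho$ and $|x-(6+\zeta-3\rho)|<\rho$. Write $E=E_-+E_+$, splitting the integral at $0$.

By part (a) of the lemma in the Appendix, a path starting within $\rho/4$ of $\gamma(\Lambda_-)$ stays within $\rho/2$ of $\gamma$ until rescaled time $0-$ with probability at least $e^{-E_-k-o(k)}$. It is not killed on this event. Between $s_i$ and $s$ it moves less than $\rho/2$ with probability tending to $1$, and its survival factor is at least $e^{-1}$.

Now start a path at time $s$ from a point $x$ as above, so that $|x-\gamma(0+)|<w/2$. With probability at least $e^{-E_+k-o(k)}$, its increments stay within $\rho$ of $\gamma(\cdot)-\gamma(0+)$. It lags behind $\gamma$ by at most $1/k$ in rescaled time. By uniform continuity it stays in the refuge until $s_i^+$ when $M$ is large. This proves \eqref{relay}.

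Let $Y_0=1$ and $Y_i=\int_{s_i}^{s_i+1/M}\int_\T U(s_i^+,s)b(s)\,dx\,ds$. For $s_i<s<s_i+1/M$ we have
\begin{equation}\label{mothers}
\int\beta(a)p(a,s)\,da\ge cY_{i-1}U(s,s_i^-)1.
\end{equation}
For $i\ge2$, keep only the mothers counted in $Y_{i-1}$. Their ages lie in a compact subset of $(a_1,a_2)$, and the heat kernel between two bursts is bounded below. For $i=1$, fix $t_0\in(0,s_1)$ with $s_1-t_0<a_1$ and a nondegenerate compact interval $A\subset(a_1,a_2)$. Apply the same argument to the mosquitoes whose ages at time $t_0$ lie in $A-(s_1-t_0)$. Their number does not depend on $M$, and it is positive by (H3) and Lemma \ref{pos}.

By \eqref{relay} and \eqref{mothers}, $Y_i\ge cM^{-1}e^{-(E+\eps)k}Y_{i-1}$. The population at time $T$ is at least $\Pi(a_*)Y_N$. Together with \eqref{old}, this gives
\[
\Phi_M\le CM^Ne^{-N(\Gamma-3\eps)k}.
\]
Since $\eps$ is arbitrary in both bounds, the theorem follows.
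\end{proof}

\section{Evaluation of the constant}
\noindent
It remains to prove Theorem \ref{t4}. We use the description of $\Gamma_\zeta(V)$ by detours, always with $0<\zeta\le\eta$.

\begin{proof}[Proof of Theorem \ref{t4}]
\emph{Step 1: the bounds \eqref{bounds}.} For $V\equiv1-\eta/12$, formula \eqref{cost} gives $c_V(I,\sigma)\ge|\sigma|+\sigma V\ge0$. On $\eta+24\mathbb Z$, the middle expression has minimum $\eta(24-\eta)/12$, attained at $\eta$ and $\eta-24$. This proves the lower bound.

For an arbitrary $V$, put $\rho(r)=|\zeta+2\int_0^{r/2}V|_\T$ and $y=\rho/r$. The single interval $[0,r/2]$ gives
\[
2\Gamma_\zeta(V)\le\Psi(r):=r+\frac{\rho(r)^2}r-\int_0^r\rho'^2.
\]
We have $\Psi'=1-r^2y'^2\le2+2ry'$. Since $\rho(0)=\zeta$, the Cauchy--Schwarz inequality gives $\Psi(\zeta)\le2\zeta y(\zeta)$. Average $\Psi$ against the probability measure on $[\zeta,12]$ that gives mass $\zeta/r$ to $[r,12]$. We obtain
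\[
2\Gamma_\zeta(V)\le\Psi(\zeta)+\int_\zeta^{12}\frac\zeta r\Psi'(r)\,dr\le2\zeta\log\frac{12}\zeta+2\zeta y(12).
\]
Now $y(12)\le1$, and $\zeta(1+\log(12/\zeta))$ increases on $(0,12]$. This proves the upper bound, and also $\Gamma(12)=12$.

\emph{Step 2: the exact values.} Let $h=12/(2j+1)$ and $\eta=2jh$. Put $\eta'=24-\eta$ and $\zeta'=24-\zeta$. Consider the two families of intervals
\[
[-ih,(j-i)h]\quad(0\le i\le j),\qquad[-ih,(j+1-i)h]\quad(1\le i\le j).
\]
All of them contain $0$, and their lengths are $\eta/2$ and $\eta'/2$ respectively. For $1\le l\le j$, each family covers each of the cells $\pm((l-1)h,lh)$ exactly $j+1-l$ times. Hence $V_I$ has the same average over the two families.

Average $c_V(I,\zeta)$ over the first family and $c_V(I,-\zeta')$ over the second, and combine the averages with weights $\zeta'/24$ and $\zeta/24$. The terms in $V_I$ cancel. Dropping the variances, we find
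\[
48\,\Gamma_\zeta(V)\le(\zeta'\eta+\zeta\eta')+\zeta\zeta'\Big(\frac\zeta\eta+\frac{\zeta'}{\eta'}\Big).
\]
Both brackets and the product $\zeta\zeta'$ increase with $\zeta\in(0,\eta]$. So the right side is at most $4\eta\eta'$, and $\Gamma(\eta)\le\eta\eta'/12$.

\emph{Step 3: lower bound for small $\eta$.} Put $L=\log(1/\eta)$. Let $\alpha+\alpha'=1$ and $\alpha'/\alpha=e^{2x}$. The variance of $\log|t|$ on $[-\alpha r,\alpha'r]$ is
\begin{equation}\label{kappa}
1+\alpha\alpha'\log^2(\alpha'/\alpha)=1+\frac{x^2}{\cosh^2x}\le\varkappa^2,
\end{equation}
with equality at $x=\varkappa$. On $[r,e^{2x}r]$ the variance is $1-x^2/\sinh^2x\le1$.

Fix $0<\lambda<1/\varkappa$ and let $V(t)=\lambda\min\{\log^+(1/|t|),L\}$. Truncation does not increase variance, so $1-\Var_IV\ge d:=1-\lambda^2\varkappa^2>0$ for every $I$. In particular $c_V(I,0)\ge0$. Since $\|V\|_{L^1}\le2$, for $|\sigma|\ge12$ we have
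\[
c_V(I,\sigma)\ge d|I|+12/|I|\ge2\sqrt{12d}.
\]
Finally, if $0\in I$, then
\[
c_V(I,\eta)\ge d|I|+\lambda\eta\big(L-\log^+(|I|/\eta)\big)\ge\lambda\eta L-C_\lambda\eta.
\]
These cases cover every term of an $\eta$-detour. Hence $\liminf_{\eta\to0}\Gamma(\eta)/(\eta L)\ge1/\varkappa$.

\emph{Step 4: upper bound for small $\eta$.} The functional $\Gamma_\zeta$ is concave, being an infimum of affine functions of $V$. By Lemma \ref{det} it is invariant under $V(t)\mapsto V(-t)$. We may therefore assume that $V$ is even, and also that $\Gamma_\zeta(V)\ge0$. All error terms below are uniform in such $V$ and $\zeta$. By \eqref{energy} and \eqref{cost},
\begin{equation}\label{var}
\int_0^1V^2\le37,\qquad\Var_IV\le1+\frac{\eta|V_I|}{|I|}+\frac{\eta^2}{4|I|^2}\quad(0\in I).
\end{equation}

Let $y(t)$ and $S(t)$ now denote the mean and variance of $V$ on $[0,t]$. Then $(tS)'=t^2y'^2$. The Cauchy--Schwarz inequality gives, for $\eta\le t\le1$,
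\begin{equation}\label{hardy}
(y(t)-y(1))^2\le L\int_t^1sy'(s)^2ds\le L\Big(37+\int_t^1S(s)\frac{ds}s\Big).
\end{equation}
Let $Y=\max_{[\eta,1]}|y|$. By \eqref{var} and \eqref{hardy}, $(Y-7)_+^2\le L(38+L+Y)$, so $Y=O(L)$.

Put $r=\eta\sqrt L$ and choose $\alpha<\alpha'$ with equality in \eqref{kappa}. Since $V$ is even,
\[
\Var_{[-\alpha t,\alpha't]}V=\alpha S(\alpha t)+\alpha'S(\alpha't)+\alpha\alpha'\big(y(\alpha t)-y(\alpha't)\big)^2.
\]
Integrate this identity over $[r,1]$ against $dt/t$. By \eqref{var}, the left side gives at most $L+O(\sqrt L)$. By \eqref{hardy}, the first two terms on the right give at least $y(r)^2/L-O(1)$.

For the third term, note that $S(r)=O(\sqrt L)$ by \eqref{var}. Thus $|y(t)-y(r)|\le(S(r)/\alpha)^{1/2}=o(L)$ on $[\alpha r,r]$, and
\[
\int_r^1\big(y(\alpha t)-y(\alpha't)\big)\frac{dt}t=\int_{\alpha r}^{\alpha'r}y\,\frac{dt}t-\int_\alpha^{\alpha'}y\,\frac{dt}t=y(r)\log\frac{\alpha'}\alpha+o(L).
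\]
By the Cauchy--Schwarz inequality, the third term gives at least
\[
\alpha\alpha'\log^2(\alpha'/\alpha)\,y(r)^2/L-o(L).
\]
Adding the contributions, we get $\varkappa^2y(r)^2\le(1+o(1))L^2$. Therefore
\[
\Gamma_\zeta(V)\le c_V([0,r],\zeta)\le r+\eta|y(r)|+\frac{\eta^2}{4r}\le(\varkappa^{-1}+o(1))\,\eta L,
\]
which matches Step 3.
\end{proof}

\section*{Appendix}
\noindent
The following estimates are Schilder's theorem and the upper bound in Varadhan's lemma \cite[Theorem 5.2.3 and Lemma 4.3.6]{DZ}. Uniformity in the starting point comes from applying the latter to the lower semicontinuous functional $\min_{x\in\T}F(x+\cdot)$.

\begin{lemmaA}[Schilder, Varadhan]
Let $W_k$ be real Brownian motion on $[0,\Lambda]$ with generator $k^{-1}\partial_x^2$, started at $0$.
\begin{enumerate}
\item[(a)] If $\gamma\in H^1(0,\Lambda)$, $\gamma(0)=0$ and $\rho>0$, then
\[
\liminf_{k\to\infty}\frac1k\log\mathbb P\big(\|W_k-\gamma\|_\infty<\rho\big)\ge-\frac14\int_0^\Lambda\dot\gamma^2.
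\]
\item[(b)] If $F$ is bounded and lower semicontinuous on $C([0,\Lambda];\T)$, then
\[
\limsup_{k\to\infty}\frac1k\log\sup_{x\in\T}\mathbb E\,e^{-kF(x+W_k)}\le-\inf_{\xi\in H^1([0,\Lambda];\T)}\Big(\frac14\int_0^\Lambda\dot\xi^2+F(\xi)\Big).
\]
\end{enumerate}
\end{lemmaA}

\end{document}
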